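# How Many Competing Viruses Can a Distributed Observer Separate? A Sharp Expansion Threshold for Generic SIR Models on Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the infection levels of $m\ge2$ competing viruses in a discrete-time networked susceptible-infected-recovered (SIR) model can be recovered exactly from aggregated symptom data collected near a node. The viruses share one contact graph and also spread within nodes. The parameters are known, the susceptible levels are unknown, and both the parameters and the initial state are generic. First, for arbitrary networks and sensor placements, we give a necessary and sufficient counting condition for finitely many measurements to determine a node's infection levels up to finitely many values. Second, consider an infinite, connected, undirected, vertex-transitive network with vertex expansion $\kappa$ and one aggregated output per node. We prove that an exact distributed observer of finite radius and horizon exists if and only if $(m-1)\kappa<1$. Third, when this inequality fails, we show that for each horizon there is an open set of instances on which even the outputs of all nodes do not determine the state. Finally, finite undirected networks of uniformly subexponential growth admit observers whose radius and horizon do not depend on the network size, whereas networks of minimum degree three and growing girth do not.

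## I. Introduction

Variants of a pathogen often circulate together, compete for the same hosts, and cause nearly the same symptoms. Routine surveillance then reports one number per region, although treatment and planning call for one number per variant.

Zhang, Gracy, Başar, and Paré [1], [2] formalized this difficulty through a networked competitive multi-virus SIR model in which each node measures a weighted sum of its infection levels. They proved observability when no susceptible individuals remain and the healing rates at each node are distinct. In that regime there is no transmission, so the nodes decouple. They also proposed a distributed Luenberger observer, whose convergence rests on an assumed bound on the nonlinear error terms. Observability at general susceptible levels was left open.

Once transmission is present, an estimator that serves a large network faces a second difficulty. It must work with nearby data, while unknown mixtures of viruses enter its region from outside. Suppose that a region $U$ has the set $\partial U$ of outside neighbors. Each time step supplies $|U|+|\partial U|$ measurements and introduces $m|\partial U|$ unknown infection levels. This suggests that estimation requires $|U|>(m-1)|\partial U|$. We prove that this count gives the exact answer for the generic nonlinear model. On a vertex-transitive network, the largest number of viruses that a distributed observer can separate is therefore $\lceil1/\kappa\rceil$, with no limit if $\kappa=0$.

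Distributed observers for linear time-invariant systems are designed in [3], and observers for nonlinear epidemic models in [4]. Observability of linear systems under locality constraints is studied in [5], and approximate locality in [6]. The closest control-theoretic results are the graph conditions for state and input observability of finite structured linear systems [7]–[9]. They do not apply directly here, because the linearization along an outbreak has time-varying, mutually dependent coefficients. Moreover, a rank condition does not exclude distant states with the same outputs. The connection between expansion and local linear relations is known from Garden-of-Eden theory, where Bartholdi and Kielak [10] use it to characterize amenable groups. There the local dimension and the interaction range are chosen to suit the group, whereas in our problem both are prescribed.

Our proofs use several classical ideas. The cores defined below play the role of the overdetermined part of the Dulmage–Mendelsohn decomposition [11]. We also use a forest lemma of Lovász [12], time offsets in the manner of Pryce [13], algebraic observability [14], and Kronecker's device of differentiating with respect to the coefficients of a generic linear form; see [15].

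### A. Paper Contributions

All results concern viruses that share one contact graph and have known parameters.

1. For generic instances on arbitrary networks, we characterize the nodes whose infection levels are determined, up to finitely many values, by finitely many measurements. One spare output at the node yields a unique value, given by a rational formula; see Theorems 1 and 2.
2. For infinite, connected, undirected, vertex-transitive networks with one output per node, we prove that a generically exact distributed observer exists if and only if $(m-1)\kappa<1$; see Theorem 3.
3. When that inequality fails, we exhibit open sets on which the outputs of all nodes over a given horizon are insufficient, or on which the linearized model is undetectable; see Theorem 4.
4. We derive consequences for finite networks and for output-feedback eradication; see Corollaries 2 and 3.

### B. Paper Outline

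Section II presents the model, the preliminary results, and the problems. Section III analyzes observability on arbitrary networks, and Section IV proves the threshold. Section V treats feedback control, Section VI gives examples, and Section VII concludes.

### C. Notation

We write $[m]=\{1,\dots,m\}$, and $\delta_{ij}$ is the Kronecker delta. A network $G$ is a directed graph with finite in-degrees on a finite or countable node set $V$. It is undirected if every edge is present in both directions; the two weights may differ. The set $N[i]$ consists of $i$ and its in-neighbors, $N[U]=\bigcup_{i\in U}N[i]$, and $N^R$ is the $R$-th iterate of $N$. For numbers $p_i$ we write $p(U)=\sum_{i\in U}p_i$. The vertex expansion of $G$ is
$$
\kappa=\inf\left\{\frac{|N[U]\setminus U|}{|U|}:\ U\subset V\text{ finite and nonempty}\right\}.
$$

## II. Background

In this section we describe the model, collect the tools used later, and state the problems.

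### A. System Model

Let $m\ge2$. At node $i$, let $s_i$ be the susceptible fraction and $x_i^k$ the fraction infected by virus $k$, and put $x_i=(x_i^1,\dots,x_i^m)$. The infection rates are $\beta_{ij}^k$ for $j\in N[i]$, the healing rates are $\gamma_i^k$, and $h>0$ is the sampling parameter. Put
$$
a_i^k=1-h\gamma_i^k,\qquad b_{ij}^k=h\beta_{ij}^k,\qquad f_i^k[t]=\sum_{j\in N[i]}b_{ij}^kx_j^k[t].
$$
The model is
$$
\begin{aligned}
s_i[t+1]&=s_i[t]\Big(1-\sum_k f_i^k[t]\Big),\\
x_i^k[t+1]&=a_i^kx_i^k[t]+s_i[t]f_i^k[t],\\
y_{i,o}[t]&=\sum_k c_{i,o}^kx_i^k[t],\qquad o\in[p_i].
\end{aligned}\tag{1}
$$
Node $i$ has $p_i\in\{0,\dots,m\}$ outputs, and we set $q_i=m-p_i$. The observation model of [1] is $p_i=1$. The case $p_i=0$ describes an unmonitored node, and $p_i=m$ describes virus-specific testing.

An *instance* consists of the parameters $\theta=(a,b,c)$ and the initial state $\xi=(s[0],x[0])$. Every state and output is a polynomial in finitely many coordinates of the instance. Estimators know $\theta$ but not $\xi$. As in [1], nodes communicate without error or delay.

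We call an instance *admissible* if it satisfies the following strict form of the assumptions of [1].

**Assumption 1.** All $\beta_{ij}^k$ with $j\in N[i]$, all $\gamma_i^k$, and all $s_i[0]$ and $x_i^k[0]$ are positive, and $c_{i,o}^k\in(0,1)$. For each $i$, the numbers $s_i[0]+\sum_kx_i^k[0]$, $h\sum_{k,j}\beta_{ij}^k$, and $h\sum_k\gamma_i^k$ are less than one.

**Definition 1.** A property holds *generically* if it holds for all admissible instances outside the zero sets of countably many nonzero polynomials.

A generic property holds almost surely under any law on admissible instances whose finite-dimensional marginals have densities.

A *window* is a pair $\Omega=(A,T)$ with $A\subset V$ finite. Its data $y_\Omega$ are the outputs of the nodes in $A$ at times $0,\dots,T$. Let $\mathbb F$ be the field of real rational functions of the instance, and let $\mathbb F_\Omega$ be the subfield generated by $\theta$ and $y_\Omega$.

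**Definition 2.** Fix an instance, and consider the values that a quantity $\chi$ takes over all admissible initial states producing the same $y_\Omega$ under the same $\theta$. We call $\chi$ *finitely observable* from $\Omega$ if this set is finite, and *unobservable* if it contains a nonconstant curve. We say that $\chi$ has a *rational estimator* from $\Omega$ if its components lie in $\mathbb F_\Omega$.

A rational estimator is an identity $Q(\theta,y_\Omega)\chi=P(\theta,y_\Omega)$ that holds for all states, with $Q(\theta,y_\Omega)$ generically nonzero. It therefore determines $\chi$ globally, with no initial guess. Parameters on which neither $\chi$ nor $y_\Omega$ depends can be removed by assigning them suitable constant values.

**Definition 3.** A *distributed observer of radius $R$ and horizon $T$* consists of rational estimators of $s_i[T]$ and $x_i[T]$ from $(N^R[i],T)$, for every $i\in V$.

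### B. Preliminaries

Below, $d$ denotes the differential with respect to $\xi$, and spans are taken over $\mathbb F$.

**Lemma 1.** *Let $\chi$ be a polynomial in the instance, and let $\Omega$ be a window.*

1. *If $d\chi$ lies in the span of $dy_\Omega$, then $\chi$ is algebraic over $\mathbb F_\Omega$ and generically finitely observable from $\Omega$.*
2. *Otherwise $\chi$ is generically unobservable from $\Omega$.*
3. *A nonzero polynomial remains nonzero when $\xi$ is replaced by the state at time $t$.*

*Proof.* Algebraicity in 1) is the Jacobian criterion in characteristic zero. It gives a polynomial identity in $(\theta,y_\Omega,\chi)$ whose leading coefficient in $\chi$ is generically nonzero. Every value consistent with the data is a root of this polynomial.

In 2), the Jacobians of $y_\Omega$ and $(y_\Omega,\chi)$ generically attain their maximal ranks, and these ranks differ. By the constant rank theorem, the level set of $y_\Omega$ is locally a manifold on which $d\chi\ne0$. Only finitely many coordinates vary, so nearby points are admissible.

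For 3), take any finite set of nodes. When $a=1$ and $b=0$, the map from their initial states to their states at time $t$ is the identity. Its Jacobian determinant is thus a nonzero polynomial, so the states at time $t$ are algebraically independent over $\mathbb R(\theta)$. ∎

By 3), estimators can be shifted in time. In particular, a distributed observer applied to the latest $T+1$ samples generically returns the exact state at every node and every time $t\ge T$.

We next linearize (1) along a trajectory. Let $u$ and $w$ be the variations of $x$ and $s$. Put $w_i[0]=\omega_i$ and
$$
w_i[t+1]=\Big(1-\sum_kf_i^k[t]\Big)w_i[t]-s_i[t]\sum_{k,j}b_{ij}^ku_j^k[t].
$$
We use this recursion to eliminate $w$. The linearized dynamics, and the conditions that the outputs do not vary, are then the following equations in $(u,\omega)$:
$$
\begin{aligned}
E_i^k[t]:&\quad u_i^k[t+1]-a_i^ku_i^k[t]-s_i[t]\sum_jb_{ij}^ku_j^k[t]-f_i^k[t]w_i[t]=0,\\
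Y_{j,o}[t]:&\quad \sum_kc_{j,o}^ku_j^k[t]=0.
\end{aligned}\tag{2}
$$
Equation $E_i^k[t]$ involves only $\omega_i$, $u_i^k[t+1]$, and the vectors $u_j[\tau]$ with $j\in N[i]$ and $\tau\le t$.

Let $M^k$ be the matrix with entries $M_{ij}^k=a_i^k\delta_{ij}+b_{ij}^k$. Given a solution of $v^k[t+1]=M^kv^k[t]$, define the *limit system* by keeping $Y_{j,o}[t]$ and replacing $E_i^k[t]$ with
$$
u_i^k[t+1]-(M^ku^k[t])_i-\omega_i\sum_jb_{ij}^kv_j^k[t]=0.\tag{3}
$$

**Lemma 2.** *Take a finite submatrix of (2), possibly with additional constant rows acting on $u$. Its rank over $\mathbb F$ is at least the rank of the corresponding matrix of the limit system, for any complex $\theta$ and $v[0]$.*

*Proof.* Evaluate at $s_i[0]=1$ and $x[0]=\varepsilon v[0]$. Then $s_i[t]=1+O(\varepsilon)$ and $x[t]=\varepsilon v[t]+O(\varepsilon^2)$. After the columns of $\omega$ are divided by $\varepsilon$, the matrix converges to that of the limit system. A minor with nonzero limit is a nonzero polynomial. Admissibility is not needed for this conclusion. ∎

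We now introduce the counting condition. For finite $U\subset V$, let
$$
\varphi(U)=m|U|-q(N[U]).
$$
With one output per node, $\varphi(U)=|U|-(m-1)|N[U]\setminus U|$. Since $N[U\cap U']\subset N[U]\cap N[U']$, we have
$$
\varphi(U\cup U')+\varphi(U\cap U')\ge\varphi(U)+\varphi(U').\tag{4}
$$

**Definition 4.** A *core* is a finite nonempty set $U$ such that $\varphi(U')<\varphi(U)$ for every proper subset $U'$, including the empty set.

**Lemma 3.** *For finite $\Lambda\subset V$, the function $\varphi$ has a smallest maximizer $K=K(\Lambda)$ among the subsets of $\Lambda$. The set $K$ is empty or a core, it contains every core in $\Lambda$, and*
$$
m|F|\le q(N[F]\setminus N[K])\qquad\text{for all }F\subset\Lambda\setminus K.\tag{5}
$$

*Proof.* By (4), the maximizers are closed under intersection. The smallest one is empty or a core by definition. For a core $U\subset\Lambda$, (4) gives $\varphi(U\cap K)\ge\varphi(U)$, so $U\subset K$. Inequality (5) restates $\varphi(K\cup F)\le\varphi(K)$. ∎

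In particular, a finite union of cores is a core.

We associate a bipartite graph with the model. Its *columns* are the pairs $(j,k)\in V\times[m]$, and its *rows* are the symbols $E_i^k$ and $Y_{j,o}$. Row $E_i^k$ is adjacent to $(j,k)$ for $j\in N[i]$, and its edge to $(i,k)$ is called *diagonal*. Row $Y_{j,o}$ is adjacent to $(j,k)$ for all $k$. We write $\operatorname{adj}(X)$ for the set of neighbors of $X$.

The next lemma is the result of [12], adapted to keep prescribed edges.

**Lemma 4.** *Suppose that a finite bipartite graph satisfies $|\operatorname{adj}(X)|>|X|$ for every nonempty set $X$ of columns, and that at most one edge at each column is marked. Then it contains a forest that includes the marked edges and in which every column has degree two.*

*Proof.* Delete unmarked edges for as long as the hypothesis persists. Every column retains degree at least two.

Suppose that a column $v$ has degree at least three. It then has unmarked edges to two rows $\rho_1,\rho_2$. Neither edge can be deleted, so for $\ell=1,2$ there is a set $X_\ell\ni v$ with $|\operatorname{adj}(X_\ell)|=|X_\ell|+1$ and $\rho_\ell\notin\operatorname{adj}(X_\ell\setminus\{v\})$. By submodularity of $|\operatorname{adj}(\cdot)|$, the set $X=X_1\cap X_2$ satisfies $|\operatorname{adj}(X)|=|X|+1$. Hence $X\ne\{v\}$. But $X\setminus\{v\}$ is adjacent to neither $\rho_1$ nor $\rho_2$, which contradicts the hypothesis.

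Thus all columns have degree two. The set $X$ of columns on a cycle would satisfy $|\operatorname{adj}(X)|=|X|$, so there is no cycle. ∎

### C. Problem Formulation

We address three questions.

1. Which nodes can recover their infection levels from finitely many measurements?
2. For which networks and numbers of viruses does a distributed observer exist?
3. When none exists, does access to the outputs of all nodes remove the obstruction?

## III. Observability Analysis

In this section the network and the numbers $p_i$ are arbitrary. We first show that cores are sufficient.

**Theorem 1.** *Let $U$ be a core. Put $W=N[U]$, $\nu=m|W|$, and $\Omega=(W,3\nu^2)$.*

1. *Each $x_j^k[0]$ with $j\in W$, and each $s_i[0]$ with $i\in U$, is algebraic over $\mathbb F_\Omega$ and generically finitely observable from $\Omega$.*
2. *If $j\in W$, $p_j\ge1$, and $U$ remains a core when one output of $j$ is removed, then $x_j[0]$ has a rational estimator from $\Omega$.*

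*Proof.* Consider the rows $E_i^k$ with $i\in U$, the rows $Y_{j,o}$ with $j\in W$, and the columns $W\times[m]$. We construct a finite set of equations (2) that forces all the unknowns occurring in it to vanish.

*Step 1: Counting.* For nonempty $J\subset W$, let $I(J)=\{i\in U:N[i]\cap J\ne\emptyset\}$. This set is nonempty, and $N[U\setminus I(J)]\subset W\setminus J$. Hence
$$
0<\varphi(U)-\varphi(U\setminus I(J))\le m|I(J)|-q(J).
$$
For a nonempty set $X$ of columns, let $X^k=\{j:(j,k)\in X\}$. Then
$$
|\operatorname{adj}(X)|=\sum_k|I(X^k)|+p\Big(\bigcup_kX^k\Big)>\sum_k\frac{q(X^k)+p(X^k)}m=|X|.\tag{6}
$$

*Step 2: Truncation in time.* For an integer vector $e=(e_i)_{i\in U}\le0$, define
$$
d_j=\max\{e_i+\delta_{ij}:i\in U,\ j\in N[i]\},\qquad
\Psi(e)=m\sum_{i\in U}e_i-\sum_{j\in W}q_jd_j.
$$
Let $U_\tau=\{i:e_i\ge-\tau\}$ for $\tau\ge0$. Then $e_i=-|\{\tau:i\notin U_\tau\}|$ and $d_j\ge-|\{\tau:j\notin N[U_\tau]\}|$. Since $U$ is a core,
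$$
\Psi(e)\le\sum_{\tau\ge0}\big(\varphi(U_\tau)-\varphi(U)\big)\le\min_ie_i.
$$
Also $\Psi(0)=-q(U)\ge-\nu$. Thus $\Psi$ has a maximizer $e$, which we fix, and it satisfies $-\nu\le e_i\le0$ and $-\nu\le d_j\le1$.

Call a pair $(i,j)$ with $i\in U$ and $j\in N[i]$ *tight* if $d_j=e_i+\delta_{ij}$. Let $I^*(J)$ be the set of nodes $i$ that form a tight pair with some $j\in J$. Lowering $e_i$ by one on $I^*(J)$ lowers $d_j$ on $J$ and raises no $d_j$. By maximality, $m|I^*(J)|\ge q(J)$. The computation (6), with weak inequality, and Hall's theorem now give a matching of all columns that uses only tight pairs and output edges.

For $T\ge\nu$, the *truncated system* consists of $E_i^k[t]$ for $0\le t\le T+e_i$ and $Y_{j,o}[t]$ for $0\le t\le T+d_j$. Both in (2) and in the limit system, it involves only the unknowns
$$
\omega_i\quad(i\in U),\qquad u_j^k[t]\quad(j\in W,\ 0\le t\le T+d_j).
$$
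Passing from $T$ to $T+1$ adds one equation per row and one unknown per column. In the limit system, let $H_\infty$ be the matrix of the new equations with respect to the new unknowns. Its entry in position $(E_i^k,(j,k))$ is zero unless $(i,j)$ is tight. For a tight pair it is $1$ if $j=i$, and $-b_{ij}^k$ otherwise. Its output entries are the $c_{j,o}^k$.

After each row is scaled by a new indeterminate, the nonzero entries of $H_\infty$ are algebraically independent. The matching therefore shows that the following holds outside a proper algebraic set of parameters:

**(P1)** $H_\infty$ has full column rank.

*Step 3: Choice of parameters.* Set $b_{jl}^k=0$ for $j\notin U$. Use $M_{ij}^k$ and $b_{ii}^k$ for $i\in U$, together with the $c_{j,o}^k$ for $j\in W$, as independent complex coordinates. Let $H(z)$ have the entry $z\delta_{ij}-M_{ij}^k$ in position $(E_i^k,(j,k))$, the entry $c_{j,o}^k$ in position $(Y_{j,o},(j,k))$, and zeros elsewhere.

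Fix a nonempty set $X$ of columns. The pairs $(z,u)$ in which $u$ has support $X$ and is taken up to scale form a family of dimension $|X|$. For each such pair, $H(z)u=0$ imposes $|\operatorname{adj}(X)|$ independent affine conditions on the parameters, because different rows use different parameters. By (6), the parameters that admit such a pair form a set of positive codimension. Hence, outside a proper algebraic set:

**(P2)** $H(z)$ has full column rank for every $z\in\mathbb C$.

Suppose that the restriction of $M^1$ to $U\times U$ has distinct eigenvalues $z_\alpha$, with eigenvectors $v_\alpha$, indexed by $\alpha\in U$. Let $g_\alpha(\omega)$ be the vector with the entry
$$
\omega_i(z_\alpha-a_i^1)v_\alpha(i)
$$
in row $E_i^1$ and zeros in all other rows. We claim that the following holds on a nonempty open set of parameters:

**(P3)** The eigenvalues are distinct, and the equations $H(z_\alpha)u_\alpha=g_\alpha(\omega)$, $\alpha\in U$, force $\omega=0$ and all $u_\alpha=0$.

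Simple eigenvalues and their eigenvectors vary continuously, so it suffices to find one such point. Apply Lemma 4 with the diagonal edges marked. Set the off-diagonal $M_{ij}^k$ and the $c_{j,o}^k$ equal to one on the forest and zero elsewhere. Choose all $M_{ii}^k$ distinct, and put $b_{ii}^k=1$.

A directed cycle among the off-diagonal entries of $M^1$ would give a cycle in the forest. We can therefore order $U$ so that the restriction of $M^1$ is lower triangular. Then $z_\alpha=M^1_{\alpha\alpha}$, and we can take $v_\alpha$ to vanish before $\alpha$ and to equal one at $\alpha$.

For any $u\ne0$, the columns in its support and their incident forest edges form a forest with at least two leaves. These leaves are rows, since columns have degree two. The only forest edge with a zero entry in $H(z_\alpha)$ lies in row $E_\alpha^1$. Hence $H(z_\alpha)u$ has a nonzero entry outside that row.

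If $\omega\ne0$, let $\alpha$ be the last node with $\omega_\alpha\ne0$. Then $g_\alpha(\omega)$ is supported on row $E_\alpha^1$, where it equals $\omega_\alpha$. It is thus not in the image of $H(z_\alpha)$. So $\omega=0$, and then all $u_\alpha=0$. This proves the claim.

Fix parameters satisfying (P1)–(P3). Take $v^1[t]=\sum_\alpha z_\alpha^tv_\alpha$, extended by zero outside $U$, and $v^k=0$ for $k\ge2$. With $\sigma$ denoting the forward shift, the limit system becomes
$$
H(\sigma)u[t]=\sum_\alpha z_\alpha^tg_\alpha(\omega).\tag{7}
$$

*Step 4: The truncated system is injective.* First suppose that (7) holds for all $t\ge0$. By (P2), the maximal minors of $H$ have no common root, so $H$ has a polynomial left inverse $L$. Hence
$$
u[t]=\sum_\alpha z_\alpha^tu_\alpha,\qquad u_\alpha=L(z_\alpha)g_\alpha(\omega).
$$
Substituting this into (7) gives $H(z_\alpha)u_\alpha=g_\alpha(\omega)$ for every $\alpha$. By (P3), $u=0$ and $\omega=0$.

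To pass to finite time, replace the $g_\alpha(\omega)$ in (7) by arbitrary vectors $g_\alpha$ supported on the rows $E_i^1$. Let $\mathcal N_T$ be the space of solutions $(u,(g_\alpha))$ of the resulting truncated system. By (P1), the restriction map $\mathcal N_{T+1}\to\mathcal N_T$ is injective. Moreover,
$$
\dim\mathcal N_\nu\le\nu(\nu+2)+|U|^2\le\tfrac54\nu^2+2\nu.
$$
The restriction is therefore onto for some $T$ with $\nu\le T\le\frac54\nu^2+3\nu$. Since $\nu\ge2$, this $T$ satisfies $T+1\le3\nu^2$.

If $\mathcal N_{T+1}\to\mathcal N_T$ is onto, then so is $\mathcal N_{T+2}\to\mathcal N_{T+1}$. Indeed, shift an element of $\mathcal N_{T+1}$ to $(\sigma u,(z_\alpha g_\alpha))\in\mathcal N_T$, extend it by one step, and append the new values to $u$.

Consequently every element of $\mathcal N_T$ extends to all times, and the truncated limit system has only the zero solution. By Lemma 2, the same is true of the truncated system (2) over $\mathbb F$.

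A variation of $\xi$ annihilated by $dy_\Omega$ solves that system. It therefore has $u_j[0]=0$ for $j\in W$ and $\omega_i=0$ for $i\in U$. Statement 1) follows from Lemma 1.

*Step 5: Uniqueness.* Let the removed output be $Z[t]=\sum_kc^kx_j^k[t]$, and let $\theta'$ and $y'$ be the remaining parameters and data. By 1), each $x_j^k[0]$ is algebraic over $\mathbb R(\theta',y')$. Hence $Z[0]$ is algebraic over $\mathbb R(\theta',y',c^1,\dots,c^m)$. Clearing denominators in its minimal polynomial gives an identity
$$
P(\theta',y',c^1,\dots,c^m,Z[0])=0,
$$
in which $\partial_ZP$ is a nonzero element of $\mathbb F$. Neither $x$ nor $y'$ depends on $c^k$. Differentiating with respect to $c^k$ yields
$$
x_j^k[0]=-\frac{\partial_{c^k}P}{\partial_ZP}\in\mathbb F_\Omega.\tag{8}
$$
This proves 2). ∎

We next show that cores are necessary.

**Theorem 2.** *Let $\Omega=(A,T)$ be a window, and let $i\in A$ have $p_i<m$. Suppose that no core $U\subset N^T[A]$ has $i\in N[U]$. Then, for each $t_0\le T$, the vector $x_i[t_0]$ is generically unobservable from $\Omega$.*

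*Proof.* Put $\Lambda=N^T[A]$, $K=K(\Lambda)$, and $D=N[K]$. By hypothesis, $i\notin D$.

*Step 1: A matching.* Let $\mathcal R$ consist of the rows $E_l^k$ with $l\in\Lambda\setminus K$ and the rows $Y_{j,o}$ with $j\in\Lambda\setminus D$. Consider a subset of $\mathcal R$ made up of the rows $E_l^k$ with $l\in F^k$ and of some output rows, and let $J$ be the set of nodes of these output rows. Its neighbors outside $D\times[m]$ are the columns $(j,k)$ with
$$
j\in Z^k:=(N[F^k]\setminus D)\cup J.
$$
By (5),
$$
m|Z^k|=q(Z^k)+p(Z^k)\ge m|F^k|+p(J).\tag{9}
$$
Summing over $k$ and dividing by $m$ verifies Hall's condition. Thus $\mathcal R$ can be matched into $(V\setminus D)\times[m]$.

Choose such a matching with as many diagonal edges as possible. Write $j\to l$ in layer $k$ if $E_l^k$ is matched to $(j,k)$ and $j\ne l$. These arrows form disjoint paths, since a cycle could be replaced by diagonal edges. As $p_i<m$, some column $(i,k_0)$ is not matched to an output row.

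*Step 2: A solvable system.* Take the equations (2) belonging to $\mathcal R$ for $0\le t\le T$, and add the equation
$$
u_i^{k_0}[t_0]=1.\tag{10}
$$
The unknowns are $u_j^k[t]$ for $j\in N[\Lambda]\setminus D$ and $0\le t\le T+1$, together with $\omega_l$ for $l\in\Lambda\setminus K$. All other unknowns are set to zero. We claim that this system has full row rank over $\mathbb F$. By Lemma 2, it suffices to make the limit system solvable for every right-hand side.

Put $b_{lj}^k=1$ if $j\to l$ in layer $k$. Put $a_l^k=1$ if $E_l^k$ is matched diagonally, and $c_{j,o}^k=1$ on matched output edges. Set all other parameters to zero. With $\omega=0$, the left-hand sides for output rows, diagonally matched rows, and arrows $j\to l$ are, respectively,
$$
u_j^k[t],\qquad u_l^k[t+1]-u_l^k[t],\qquad u_l^k[t+1]-u_j^k[t].
$$
Unmatched columns can be chosen freely. Output rows determine their matched columns. A diagonal row determines its column once the value at $t_0$ is chosen. After the remaining values at time $T+1$ are set to zero, the arrow equations determine their matched columns successively for $t=T,\dots,0$.

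This proves the claim if $(i,k_0)$ is unmatched or diagonally matched. Otherwise $i\to l$ in layer $k_0$ for some $l$, and there is a path
$$
i_{t_0}\to\dots\to i_1\to i_0=i\to l.
$$
Indeed, for $\tau\le t_0$ the node $i_\tau$ lies in $N^\tau[i]\setminus D\subset\Lambda\setminus K$. Its row $E_{i_\tau}^{k_0}$ is therefore matched, and not diagonally, because its column is already in use.

Let $v[0]$ be the unit vector at $(i_{t_0},k_0)$. This unit moves one arrow per step, so $v_i^{k_0}[t]=\delta_{t,t_0}$. By (3), $\omega_l$ then occurs only in $E_l^{k_0}[t_0]$. Solve that equation for $\omega_l$ instead of $u_i^{k_0}[t_0]$. The latter is now free, and the claim follows.

*Step 3: An invisible variation.* Take a solution $(u,\omega)$ over $\mathbb F$. For $l\in K$, the equations $E_l^k[t]$ also hold, since all their unknowns vanish. By induction on $t$, the linearized trajectory with initial variation $(u[0],\omega)$ agrees with $u[t]$ on $N^{T-t}[A]$ for $t\le T$.

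The output variations on $A$ vanish: on $A\setminus D$ by the output equations, and on $A\cap D$ because $u=0$ there. By (10), $dx_i^{k_0}[t_0]$ is not in the span of $dy_\Omega$. Lemma 1 completes the proof. ∎

Together with the time shift in Lemma 1, the two theorems answer the first question.

**Corollary 1.** *Let $p_i<m$ and $t\ge0$. If $i\in N[U]$ for some core $U$, then $x_i[t]$ is generically finitely observable from some window. Otherwise it is generically unobservable from every window.*

## IV. Distributed State Estimation

In this section the network is undirected and, as in [1], each node has one output. We first record how estimators of the initial infection levels yield an observer.

**Lemma 5.** *If every $x_i[0]$ has a rational estimator from $(N^{R_0}[i],T_0)$, then there is a distributed observer of radius $R_0+T_0+2$ and horizon $T_0+1$.*

*Proof.* By Lemma 1, $x_i[1]$ has a rational estimator with horizon $T=T_0+1$. Hence so does
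$$
s_i[0]=\frac{x_i^1[1]-a_i^1x_i^1[0]}{f_i^1[0]},
$$
with radius $R_0+1$. The state of node $i$ at time $T$ is a polynomial in the parameters and the initial states on $N^T[i]$. ∎

We now state the main result. Only the graph is assumed to be vertex-transitive; the parameters vary freely across nodes and viruses.

**Theorem 3.** *Let $G$ be infinite, connected, undirected, and vertex-transitive, with one output per node.*

1. *If $(m-1)\kappa<1$, there is a distributed observer of finite radius and horizon.*
2. *If $(m-1)\kappa\ge1$, then generically every $x_i[t]$ is unobservable from every window. In particular, no estimator, rational or otherwise, recovers it exactly from finitely many measurements.*

*Proof.* If $(m-1)\kappa\ge1$, then $\varphi(U)\le0$ for every finite $U$, so there are no cores. Statement 2) follows from Theorem 2, since there are only countably many nodes, times, and windows.

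If $(m-1)\kappa<1$, some finite set has $\varphi>0$, and by Lemma 3 it contains a core $U_0$. Fix a node $i$ and remove its output, so that $q_i=m$. Every image $U$ of $U_0$ under an automorphism with $i\notin N[U]$ is still a core. These images cover all nodes sufficiently far from $i$. Hence the set $F$ of nodes lying in no core of the modified system is finite.

Suppose that $i\notin N[U]$ for every core $U$ of the modified system. Then $N[i]\subset F$, so $|F|\ge2$. Choose a finite union $K$ of such cores that contains $N[F]\setminus F$. Since no core meets $F$, we have $K(K\cup F)=K$. Inequality (5) gives
$$
m|F|\le q(N[F]\setminus N[K])\le q(F)=(m-1)|F|+1,
$$
which contradicts $|F|\ge2$.

Thus $i\in N[U]$ for a core $U$ of the modified system. Restoring the output raises $\varphi(U)$ by one and raises $\varphi$ by at most one on each subset, so $U$ is also a core of the original system. Theorem 1 gives a rational estimator of $x_i[0]$. Automorphisms carry it to every node with the same radius and horizon, and Lemma 5 completes the proof. ∎

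Statement 2) does not bound the size of the ambiguity. The next theorem shows that, on open sets of instances, the ambiguity does not shrink as the radius grows. Balls are taken in the supremum norm.

**Theorem 4.** *In the setting of Theorem 3, suppose that $(m-1)\kappa\ge1$, and fix a node $i$.*

1. *For every $T$, there are an open ball of admissible instances, a virus $k_0$, and $\delta>0$ with the following property. For each instance in the ball, another admissible initial state produces the same outputs at all nodes for $0\le t\le T$, while its value of $x_i^{k_0}[T]$ differs by $\delta$.*
2. *For an open ball of admissible parameters, the infection dynamics linearized at the healthy state, $u^k[t+1]=M^ku^k[t]$, have a solution $u[t]=z^tu$ with $z>1$, $u$ bounded, and $u_i\ne0$, whose outputs vanish at all nodes and all times.*

*Proof.* We first show that $\varphi(U)<0$ for every finite nonempty $U$. We know that $\varphi\le0$. Suppose that $U$ is a nonempty set of least size with $\varphi(U)=0$. Choose $j\in N[U]\setminus U$ and an automorphic image $U'$ of $U$ that contains $j$. By (4), $\varphi(U\cap U')=0$, so minimality forces $U\cap U'=\emptyset$. But then
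$$
\varphi(U\cup U')=(m-1)|N[U]\cap N[U']|>0,
$$
a contradiction.

Consequently there are still no cores after we add a second, auxiliary output row at $i$. By (9) with $K=\emptyset$, every finite set of rows can be matched. Each row has finitely many neighbors, so the infinite form of Hall's theorem [16] gives a matching of all rows. Let $(i,k_0)$ be matched to the auxiliary row, and let that row read $x_i^{k_0}$.

Define base parameters as follows. Put $a_j^k=a:=1-\frac1{4m}$ everywhere. Put $b_{lj}^k=b:=\frac1{2m}$ on matched off-diagonal edges, and $c_{j,1}^k=1$ on matched output edges. Set all other infection rates and measurement coefficients to zero. Take the base state $s_j[0]=\frac12$, $x[0]=0$. Since degrees are bounded, this instance is a limit of interior points of the admissible set.

*Proof of 1).* Let $\Xi(\theta,\xi)$ collect all outputs, including the auxiliary one, for $0\le t\le T$. This is a continuous polynomial map between $\ell^\infty$ spaces.

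Let $\pi$ send a column $(j,k)$ to the column matched to $E_j^k$. The map $\pi$ is injective, and its image contains no column matched to an output. The forward orbits of the columns matched to outputs are therefore infinite and pairwise disjoint. At the base instance, the variation of the output matched to a column $v$ is, at time $t$,
$$
\sum_{\tau=0}^t\binom t\tau a^{t-\tau}(b/2)^\tau\,u[0](\pi^\tau v).
$$
For $0\le t\le T$, this is the same invertible triangular map on every orbit. Hence the derivative of $\Xi$ with respect to $\xi$ has a bounded right inverse $\mathcal J$.

Let $\mathbf e$ be the unit vector corresponding to the auxiliary output at time $T$. Apply the implicit function theorem to
$$
\Xi(\theta,\xi+\mathcal J\zeta)-\Xi(\theta,\xi)=\delta\mathbf e.
$$
Near the base instance and $\delta=0$, it gives a continuous solution $\zeta(\theta,\xi,\delta)$ that vanishes when $\delta=0$. Choose an interior admissible instance in this neighborhood. On a small ball around it, and for a small fixed $\delta>0$, the state $\xi+\mathcal J\zeta$ is admissible.

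*Proof of 2).* Put $z=1+\frac1{8m}$, so that $z-a=\frac34b$. Consider the equations
$$
(zI-M^k)u^k=0\quad(k\in[m]),\qquad\sum_kc_{j,1}^ku_j^k=0\quad(j\in V),\qquad u_i^{k_0}=1.
$$
Set the unmatched columns to zero, and identify each row with its matched column. At the base parameters, divide each row by its matched entry, which is $-b$, $z-a$, or $1$. The resulting operator is the identity plus an operator of norm at most $\frac34$ on $\ell^\infty$. It is invertible, and it remains so for all nearby parameters. These include an open ball of admissible parameters, and the solution gives the required mode. ∎

In words, statement 2) says that the linearized model is undetectable for these parameters. No choice of observer gain, centralized or distributed, can make its estimation error converge from all bounded initial errors.

The infinite graph describes what happens uniformly in the network size. The following result makes this explicit.

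**Corollary 2.** *Let $G$ be a connected undirected network, finite or infinite, with at least two nodes and one output per node. Let $L\ge1$ be an integer.*

1. *If $|N^{L+1}[i]|\le\big(\frac m{m-1}\big)^L$ for every $i$, there is a distributed observer whose radius and horizon depend only on $m$ and $L$.*
2. *If $G$ has minimum degree at least three and girth at least $2L+4$, then $x_i[t]$ is generically unobservable from $(N^R[i],T)$ whenever $t\le T$ and $R+T\le L$.*

*Proof.* For 1), remove the output of $i$, and let $K=K(N^L[i])$ in the modified system. Suppose that $i\notin N[K]$, and put $F_r=N^r[i]\setminus K$. Then $|F_1|\ge2$, and (5) gives
$$
m|F_r|\le q(F_{r+1})=(m-1)|F_{r+1}|+1,\qquad1\le r\le L.
$$
Equivalently, $|F_{r+1}|-1\ge\frac m{m-1}(|F_r|-1)$. Hence $|F_{L+1}|>\big(\frac m{m-1}\big)^L$, a contradiction. So $i\in N[K]$. As in the proof of Theorem 3, we can apply Theorem 1 and Lemma 5, now with $N[K]\subset N^{L+1}[i]$.

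For 2), the ball $N^{L+1}[i]$ is a tree rooted at $i$, in which each node of $N^L[i]$ has at least two children. Every $U\subset N^L[i]$ thus satisfies $|N[U]|\ge2|U|$, and so $\varphi(U)\le(2-m)|U|\le0$. Theorem 2 applies. ∎

For every $m$, the hypothesis of 1) holds with a common $L$ for any family of networks whose balls obey a common subexponential growth bound. Grids of all sizes in a fixed dimension form one such family.

**Remark 1.** The negative results concern heterogeneous parameters, and exact coincidences can create additional relations. For example, take $m=2$, equal infection rates for the two viruses, and unit measurement coefficients. The model linearized at the healthy state then satisfies $y_i[t+1]-(M^2y[t])_i=h(\gamma_i^2-\gamma_i^1)x_i^1[t]$ on every graph.

**Remark 2.** A rational estimator is smooth near generic exact data, so sufficiently small measurement errors cause proportionally small estimation errors. The constant depends on the instance, the node, and the time. We do not claim a uniform bound on it, or an efficient method for computing (8).

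## V. Distributed Feedback Control

The controller of [1] replaces $\gamma_i^k$ by $\gamma_i^k+s_i[t]\sum_j\beta_{ij}^k$, and thus requires the susceptible levels. A distributed observer supplies them from symptom data.

**Corollary 3.** *Suppose that a distributed observer of horizon $T$ exists. For a generic instance with $h(\gamma_i^k+\sum_j\beta_{ij}^k)\le1$ for all $i,k$ and $\gamma_*:=\inf_{i,k}\gamma_i^k>0$, this controller can be implemented from time $T$ onward using only the measured outputs and local communication. It gives*
$$
\sup_{i,k}x_i^k[t]\le(1-h\gamma_*)^{t-T},\qquad t\ge T.
$$

*Proof.* At time $T$ each node knows its state. From then on, it updates a copy of that state through the closed-loop equations, using the copies held by its neighbors. All copies remain exact. The closed-loop transition matrix of virus $k$ is nonnegative, and its $i$-th row sum is $1-h\gamma_i^k$. ∎

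## VI. Examples

The following vertex-transitive networks all have degree three, yet Theorem 3 gives a different answer for each.

| Network | $\kappa$ | Numbers $m\ge2$ that admit a distributed observer |
|---|---|---|
| Hexagonal lattice | $0$ | all |
| Tree of triangles | $1/3$ | $2$ and $3$ |
| Three-regular tree | $1$ | none |

The first and last values of $\kappa$ are standard. The tree of triangles is obtained by replacing each vertex of the three-regular tree with a triangle. A connected union of $n$ triangles has $3n$ nodes and $n+2$ outside neighbors, so $\kappa\le1/3$.

For the reverse inequality, orient the tree so that each triangle has one parent and two children. The node facing the parent sends mass $2/3$ to each of the other two nodes of its triangle. Each of those sends $1/3$ to itself and $1$ to its neighbor in a child triangle. Every node $i$ sends a total of $4/3$ into $N[i]$ and receives exactly $1$. Hence $|N[U]|\ge\frac43|U|$ for all finite $U$, and $\kappa=1/3$.

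## VII. Conclusion

For the generic competitive multi-virus SIR model on a common contact graph, we have characterized the nodes whose infection levels are finitely observable from finitely many aggregated measurements. On infinite, connected, undirected, vertex-transitive networks with one output per node, exact distributed estimation is possible precisely when $(m-1)\kappa<1$. Below this threshold, a distributed observer recovers the full state, including the susceptible levels, in finite time. At or above it, every finite set of measurements generically leaves a continuum of possibilities at every node.

Natural next steps are to treat virus-dependent contact graphs, to design efficient and well-conditioned observers below the threshold, and to determine which parameters permit approximate estimation above it.
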